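# Exact Error Exponents for Approximating the Koopman Operator from One Trajectory: Analytic Planar Chaos and Higher-Dimensional Extensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Extended Dynamic Mode Decomposition (EDMD) converges super-polynomially for analytic dynamics when the snapshots are independent, but data usually come from a single trajectory. We show that, for a class of chaotic systems, this leaves even the constant in the error exponent unchanged. The class contains analytic planar diffeomorphisms with any compactly supported ergodic measure of positive entropy, the analogous three-dimensional flows sampled at randomly jittered times, and higher-dimensional hyperbolic measures satisfying a dimension condition. No mixing is assumed. For noise-free data and functions that are bounded and holomorphic on a Bernstein polyellipse, the optimal worst-case uniform error from $n$ snapshots of almost every trajectory is $\exp(-(c+o(1))n^{1/d})$. The constant $c$ is given by a complex Monge–Ampère equation and is the same as for independent samples from the invariant measure. A weighted basis pursuit variant of EDMD attains it. For entire dynamics and observables in the same class, ordinary EDMD with $m$ polynomials converges super-polynomially from only $(1+\varepsilon)m$ snapshots.

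## 1 Introduction

The Koopman operator of a map $T$ sends an observable $\phi$ to $\mathcal K[\phi]=\phi\circ T$. EDMD [24] approximates it by fitting a dictionary of $m$ functions to $n$ snapshot pairs. Building on least-squares theory [1, 10], Fassler, Morris, Bramburger and Brugiapaglia [12] proved that the error can decay faster than every power of $n$ when $\mathcal K[\phi]$ is holomorphic and the states are independent samples from the uniform or Chebyshev measure. They ask which systems keep improved rates under other sampling methods. The main case is sampling along a trajectory, where ergodic averages can converge arbitrarily slowly [16].

Statistical bounds for one trajectory typically assume quantitative mixing and give algebraic rates [15, 21]. Tran and Ward [22] recover Lorenz-like polynomial systems from one trajectory, and Shumaylov et al. [21] prove identifiability of analytic systems with attractors of dimension greater than $d-1$. Wormell [25] obtains exponential convergence in the dictionary size for expanding circle maps, in the infinite-data limit. When the approximation scheme may be designed freely, exact exponents for holomorphic classes [19] and nodes with minimal oversampling [9] are known.

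In one variable, Blaschke products [13] relate the optimal error to the limiting distribution of the nodes. For $d\ge2$ the limiting distribution is not enough. An equidistributed sequence can keep its first $n$ terms on $o(n^{1/d})$ hyperplanes, and the product of the corresponding affine forms then forces an error $\exp(-o(n^{1/d}))$. An orbit has only $d$ free parameters, so it is not evident that its points are in general position in any quantitative sense.

**Main Contributions:** All results are almost sure and asymptotic, concern noise-free data in dimension $d\ge2$, and hold under Assumption 1 below. Theorem 1 is a polynomial sampling inequality along one trajectory. Theorem 2 deduces that, for entire $\mathcal K[\phi]$, EDMD converges super-polynomially at every oversampling ratio $n/m>1$. Our main result, Theorem 3, identifies the optimal error on a polyellipse class, including the constant in the exponent. It shows that a trajectory and an independent sample give the same constant, and that a regularized EDMD attains it.

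The proof replaces Fekete points [5] by trajectory points one at a time, in the manner of Lindeberg. An entropy argument in the tradition of Ornstein and Weiss [20] makes each new point generic with respect to the distant past. Its deterministic dependence on the recent past is removed algebraically, by multiplying with a polynomial of low degree.

## 2 Sampling along a trajectory

In this section, we describe the sampling schemes and prove the three properties of them that we need. Let $\mathbb X=[-1,1]^d$ with $d\geq2$, and let $\rho$ be a probability measure on $\mathbb X$. The data are the pairs $(x_j,Tx_j)$ for $0\le j<n$.

For an ergodic measure of a smooth diffeomorphism, let $d^u,d^s$ be the dimensions of the strong unstable and stable manifolds. Let $\delta^u,\delta^s$ be the pointwise dimensions of the conditional measures on them, which exist and are constant almost everywhere [17]. We call the measure *thick* if $d^u,d^s\ge1$, $\delta^u>d^u-1$ and $\delta^s>d^s-1$.

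**Assumption 1.** One of the following holds.

- **(H)** $T$ is a real-analytic diffeomorphism near $\operatorname{supp}\rho$. The measure $\rho$ is invariant, ergodic and thick, with no zero Lyapunov exponent. The samples are $x_j=T^jx_0$ with $x_0\sim\rho$.
- **(F)** $T=\varphi^\tau$ for a flow that is real-analytic near $\operatorname{supp}\rho$. The measure $\rho$ is flow-invariant, $T$-ergodic and thick, with exactly one zero exponent. The samples are $x_j=\varphi^{(j+U_j)\tau}(y)$, where $y\sim\rho$ and the $U_j\sim\mathrm{Unif}(0,1)$ are all independent.
- **(C)** $\rho$ is absolutely continuous, $T$-invariant and ergodic. Some finite partition has cylinders of length $N$ with diameter $O(e^{-\lambda N})$, where $\lambda>0$. The samples are $x_j=T^jx_0$ with $x_0\sim\rho$.
- **(I)** The $x_j$ are independent with law $\rho$, which is absolutely continuous or is as in (H) or (F).

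For planar diffeomorphisms and three-dimensional flows, positive entropy $h$ implies the conditions on exponents and thickness. Indeed, Ruelle's inequality gives exponents $\lambda^s<0<\lambda^u$, and then $\delta^u=h/\lambda^u$ and $\delta^s=h/|\lambda^s|$ [17]. This covers arbitrarily thin Hénon horseshoes and, after rescaling, the physical measure of the Lorenz attractor [2, 23]. In any dimension, a hyperbolic measure with $\dim\rho>d-1$ is thick, because $\dim\rho\le\delta^u+\delta^s$ [17].

In every case we extend $(x_j)$ to a two-sided stationary ergodic sequence. In (F) we rescale time so that $\tau=1$.

We use standard pluripotential theory [14]. Let $\mathcal L$ be the class of plurisubharmonic (psh) functions $v\not\equiv-\infty$ on $\mathbb C^d$ with $v\le\log^+|z|+O(1)$. It contains $D^{-1}\log|p|$ for every nonzero $p$ in the space $\Pi_D$ of polynomials of total degree at most $D$. Normalize $\mathrm{MA}(v)=(dd^cv)^d$ so that $\mathrm{MA}(\log^+|z|)$ has mass one.

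Fix a smooth radial probability density $\theta$ on $\mathbb C^d$ that is positive exactly on the open unit ball. Let $\theta_r$ be its rescaling to radius $r$, and put
$$v_r=v*\theta_r,\qquad \ell_k(v,x)=v_{e^{-k}}(x)-v_{e^{-k-1}}(x).$$
For $v\in\mathcal L$, the value $v_r(x)\geq v(x)$ is increasing and convex in $\log r$, with slope at most one. Hence $0\le\ell_k\le1$. The class $\mathcal L$ is invariant under translations and dilations, and is compact in $L^1_{\rm loc}$ modulo constants. Therefore, for $r\le 1$ and any ball $B$,
$$|\nabla^iv_r|\le C_ir^{-i}\quad(i\ge1),\qquad v_r\ge\sup_Bv-C_B-\log(1/r)\ \text{ on }B.\tag{1}$$
In particular, $\ell_k(v,\cdot)$ is $Ce^k$-Lipschitz.

A *potential* is a psh function $u=\log^+|z|+O(1)$ such that the probability measure $\mathrm{MA}(u)$ has compact support. A finite, compactly supported measure $\mu$ is *regular* if $\sup_{v\in\mathcal L}\int\ell_k(v,x)\,d\mu(x)$ decays exponentially in $k$. Regularity passes to sums and to dominated measures. We use four known results.

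- **(P1)** A potential is determined by $\mathrm{MA}(u)$ up to a constant. If $v\in\mathcal L$ and $v\le u$ on $\operatorname{supp}\mathrm{MA}(u)$, then $v\le u$ everywhere. If $u\le w$ are locally bounded psh functions, then $\mathbf 1_{\{u=w\}}\mathrm{MA}(u)\le\mathrm{MA}(w)$ [14].
- **(P2)** A compactly supported probability measure is regular if and only if it equals $\mathrm{MA}(u)$ for a locally Hölder potential $u$. This is the theorem of Dinh and Nguyên [11]: by mollification, regularity is equivalent to their condition that $v\mapsto\int v\,d\mu$ be Hölder for the $L^1$ distance on projective space.
- **(P3)** Let $u$ be a continuous potential and $m=\dim\Pi_D$. A *Fekete set* $F_D$ consists of $m$ points of $\operatorname{supp}\mathrm{MA}(u)$ maximizing $|\det(p_i(a_j)e^{-Du(a_j)})|$, where $(p_i)$ is a basis of $\Pi_D$. Then $m^{-1}\sum_{a\in F_D}\delta_a\to\mathrm{MA}(u)$ weakly [5, Theorem A].
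- **(P4)** Let $\Omega$ be a bounded convex domain and $\mu$ a finite measure on it that charges no pluripolar set. There is a unique $g_\mu$ in Cegrell's class $\mathcal F(\Omega)$ with $\mathrm{MA}(g_\mu)=\mu$. If a negative psh function $w$ is bounded or lies in $\mathcal F(\Omega)$, and $\mathrm{MA}(w)\ge\mu$, then $w\le g_\mu$ [8, Lemma 5.14, Theorem 5.15]. Consequently $g_{\mu_i}\downarrow g_\mu$ when $\mu_i\uparrow\mu$.

The function $g_\mu$ is the solution of the Dirichlet problem with zero boundary values, in the generalized sense.

Our first lemma is close in spirit to work of Bianchi and He [6] on regularity on large sets in holomorphic dynamics. They use leafwise measures to show that positive-entropy measures in two-dimensional saddle settings charge no pluripolar set. Put $\bar\ell_k(v,y)=\int_{-1}^2\ell_k(v,\varphi^ty)\,dt$ in case (F), and $\bar\ell_k=\ell_k$ otherwise.

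**Lemma 1 (Regularity on large sets).** *Under Assumption 1 there is $\gamma\in(0,1]$ such that, for every $\beta>0$, some set $P$ with $\rho(P)>1-\beta$ satisfies*
$$\int_P(\ell_k+\bar\ell_k)(v,y)\,d\rho(y)\le C_\beta e^{-\gamma k}\qquad(v\in\mathcal L,\ k\ge1).$$

*Proof.* **Step 1: A slicing estimate.** Let $r=e^{-k}$ and $w=v_{2r}$. The radial function $\theta_r-\theta_{r/e}$ has integral zero. It is therefore the Laplacian of a function supported in $\bar B(0,r)$ and bounded by $Cr^2\theta_{2r}$. Thus $\ell_k(v,\cdot)\le Cr^2\Delta w$.

Let $\zeta$ be a bounded holomorphic map from the polydisc of radius $3$ in $\mathbb C^q$ to $\mathbb C^d$, with $q\le d$. Let $\mu$ be a measure on $[-1,1]^q$ giving mass $O(r^{q-1+\delta})$ to balls of radius $r$, where $0<\delta\le1$. We claim that
$$\int r^2\Delta(w\circ\zeta)\,d\mu\le Cr^{\delta/(d+4)}.\tag{2}$$

By (1), each function $h_a=r^2\partial_a\bar\partial_a(w\circ\zeta)\ge0$ is bounded and $C/r$-Lipschitz on the polydisc of radius $2$. Moreover, $w\circ\zeta$ has oscillation $O(k)$. Consider the real $(q+1)$-dimensional slice of that polydisc on which all coordinates except $z_a$ are real. Integration by parts in $z_a$ against a cutoff shows that $h_a$ has integral $O(kr^2)$ over the slice.

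For small $t$, a point of $[-1,1]^q$ where $h_a\ge t$ contributes at least $ct(tr)^{q+1}$ to this integral within distance $r/2$. Such points are therefore covered by $Ckt^{-q-2}r^{1-q}$ balls of radius $r$, and
$$\mu\{h_a\ge t\}\le Ckt^{-q-2}r^\delta.$$
Taking $t=r^{\delta/(d+4)}$ proves (2).

**Step 2: Absolutely continuous measures.** Apply (2) with $q=d$, $\zeta=\mathrm{id}$ and $\delta=1$ to the restriction of $\rho$ to a set where its density is bounded.

**Step 3: Thick measures.** The map $T$ extends holomorphically near $\operatorname{supp}\rho$, and graph transforms preserve holomorphy. So the local unstable manifold at almost every $y$ is $\zeta_y([-1,1]^{d^u})$ for a holomorphic embedding $\zeta_y$ of the polydisc. Let $\xi$ be an increasing measurable partition subordinate to the unstable manifolds [17, Part I, Lemma 3.1.1]. The atoms of $T^{-N}\xi$ shrink exponentially almost everywhere.

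Fix $\delta>0$ smaller than both gaps in the definition of thickness. For large $N$ there is a set $P$ of measure greater than $1-\beta$ on which the following hold with uniform constants, together with their stable analogues:

- the atom of $T^{-N}\xi$ through $y$ lies in $\zeta_y([-1,1]^{d^u})$, and $\zeta_y$ is bi-Lipschitz;
- the conditional measure of the leaf ball of radius $r$ about $y$ is $O(r^{d^u-1+\delta})$;
- the splitting into $E^u$, $E^s$ and, in (F), the flow direction is uniformly transverse, and in (F) the speed is bounded below.

The Levi form of $w$ is positive semidefinite. On $P$ its trace is therefore at most a constant times the sum of its traces on these subspaces. Applying (2) to the conditional measures restricted to $P$ and integrating over the atoms proves case (H).

In case (F), argue in the same way at $\varphi^ty$, using $\varphi^t\circ\zeta_y$. For the flow direction, apply (2) to short pieces of $t\mapsto\varphi^ty$ with Lebesgue measure. This bounds $\int_P\bar\ell_k\,d\rho$. The measure $\frac13\int_{-1}^2\varphi^t_*(\rho|_P)\,dt\le\rho$ has density at least $1/2$ on a set of measure greater than $1-2\beta$. This gives the bound for $\ell_k$ on that set, and $\beta$ is arbitrary. $\square$

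Thus $\rho$ is an increasing limit of regular measures. Every pluripolar set lies in $\{v=-\infty\}$ for some $v\in\mathcal L$, so $\rho$ charges no such set. In particular $\rho$ has no atoms, and almost surely the $x_j$ are distinct.

The next lemma shows that regularity at scale $e^{-k}$ survives conditioning on the past before time $-O(k)$.

**Lemma 2 (Conditional regularity).** *Under Assumption 1 there are $A\in\mathbb N$, $\gamma\in(0,1]$, a stationary filtration $(\mathcal A_j)$, events $G_k\in\mathcal A_{Ak}$, and finitely valued $\mathcal A_{Ak}$-measurable points $x^{(k)}\in\mathbb X$ such that:*

1. *almost surely $G_k$ occurs for all large $k$, and $|x_0-x^{(k)}|\le e^{-2k}$ on $G_k$;*
2. *$\mathbb E[\mathbf 1_{G_k}\ell_k(v,x^{(k)})\mid\mathcal A_{-Ak}]\le Ce^{-\gamma k}$ for every $v\in\mathcal L$.*

*Proof.* Lemma 1 gives increasing sets $P_k$, possibly empty for small $k$, whose union has full measure and which satisfy $\int_{P_k}(\ell_k+\bar\ell_k)\,d\rho\le e^{-\gamma k/2}$. In case (I), take the natural filtration, round $x_0$, and let $G_k=\{x_0\in P_k\}$. In cases (H) and (C), write $y=x_0$.

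**Step 1: Coding.** We need a partition of finite entropy, with symbols $\omega_j$ recording the atom of $T^jy$, that has the following property. Almost surely, for large $N$, any two points with the observed word $\omega=(\omega_{-N+1},\dots,\omega_N)$ are exponentially close in $N$. In (F) we first allow one of the points to be flowed for a time at most one.

In (C) this is assumed. In (H) it is standard [3, 17], and we recall the argument because it also covers (F). Lyapunov charts give a slowly varying radius $\mathsf r(y)>0$ such that
$$|T^iy'-T^iy|\le\mathsf r(T^iy)\ \text{ for }|i|\le N\quad\Longrightarrow\quad|y'-y|\le e^{-\lambda N}.$$

In (F), the speed and the angles vary subexponentially along the orbit. After decreasing $\mathsf r$ we may write $T^iy'=\varphi^{t_i}(T^iy+n_i)$ with $n_i\in E^u\oplus E^s$ and $|t_i|\le\frac12$. The $n_i$ form an orbit of the Poincaré maps between consecutive affine sections. These maps fix $0$, have derivative $DT|_{E^u\oplus E^s}$ there, and have subexponential $C^2$ bounds. The same chart estimate gives $|n_0|\le e^{-\lambda N}$.

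Choose a set $\{\mathsf r\ge c\}$ of positive measure, with return time $\mathsf n$, and a large constant $C$. By Kac's formula and Mañé's lemma [18, Lemma 2], there is a partition of finite entropy whose atom at each point $y$ of this set has diameter at most $cC^{-\mathsf n(y)}$. For large $N$, points sharing the word $\omega$ then stay $\mathsf r$-close for $|i|\le N/2$, as required.

**Step 2: The filtration.** In (H) and (C), let $\mathcal A_j=\mathcal B_j=\sigma(\omega_i:i\le j)$.

In (F), let $\mathcal B_j$ be generated by these symbols and $T^{-j}\xi$, and let $\mathcal A_j=\mathcal B_j\vee\sigma(U_i:i\le j)$. Here $H(\mathcal B_1\mid\mathcal B_0)=h_\rho(T)$ by [17, Part I, Lemma 3.2.1 and Corollary 5.3]. Append to $\omega_1$ the rank of the $\mathcal B_1$-atom inside its $\mathcal B_0$-atom, in order of decreasing conditional probability, and do the same at all times. The logarithm of the rank is integrable, so the symbols still have finite entropy.

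In all three cases $\mathcal B_1=\mathcal B_0\vee\sigma(\omega_1)$, and $h=H(\omega_1\mid\mathcal B_0)$ is at least the entropy of the symbolic process. Birkhoff's theorem in both time directions gives $\mathbb P(\omega\mid\mathcal B_{-N})=e^{-2Nh+o(N)}$.

Let $\omega^-,\omega^+$ be the two halves of $\omega$. The ratio $\mathbb P(\omega^-)\mathbb P(\omega^+)/\mathbb P(\omega)$ has expectation at most one, so it is eventually at most $N^2$. The Shannon–McMillan–Breiman theorem for each half now gives $\mathbb P(\omega)\ge e^{-2Nh-o(N)}$. Hence, almost surely,
$$\mathbb P(\omega\mid\mathcal B_{-N})\le e^{o(N)}\,\mathbb P(\omega).\tag{3}$$

**Step 3: The estimate.** Put $N=Ak$ with $A$ large. Let $x^{(k)}$ be $\mathbb E[x_0\mid\mathcal A_N]$ rounded within $e^{-3k}$. Let $G_k$ be the event that:

- $x_0$ has oscillation at most $e^{-3k}$ on the $\mathcal A_N$-atom;
- points with word $\omega$ are $e^{-3k}$-close in the sense of Step 1;
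- $\mathbb P(y\in P_k\mid\omega)\ge1/2$;
- $\mathbb P(\omega\mid\mathcal B_{-N})\le e^{\gamma k/4}\mathbb P(\omega)$.

Each condition holds eventually, by the shrinking of atoms, Step 1, martingale convergence and (3), respectively. This proves part 1.

For part 2, sum over words, after integrating over $U_0$ in case (F). The Lipschitz bound on $\ell_k$ shows that the conditional expectation is at most
$$e^{\gamma k/4}\Big(2\int_{P_k}\bar\ell_k\,d\rho+Ce^{-k}\Big)\le Ce^{-\gamma k/4}.$$
Renaming $\gamma$ completes the proof. $\square$

Write $G_{j,k}$ and $x_j^{(k)}$ for the shifts of $G_k$ and $x^{(k)}$ to time $j$. Given $k_0\le\kappa$, call $j$ *admissible* if $G_{j,k}$ occurs for all $k_0\le k\le\kappa$. The last lemma removes the recent past. It rests on the fact that $t$ points lie on a hypersurface of degree $\lceil dt^{1/d}\rceil$, which is $o(t)$ because $d\ge2$.

**Lemma 3 (Annihilating the recent past).** *Under Assumption 1, fix $k_0$, $\varepsilon>0$ and a ball $B\subset\mathbb C^d$ containing the $2$-neighbourhood of $\mathbb X$. Almost surely, for all large $\kappa$, there is a polynomial $q$ with*
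$$\deg q\le\varepsilon\kappa,\qquad\sup_B|q|\le1,\qquad|q(x_0)|\ge e^{-\varepsilon\kappa},$$
*and $|q(x_{-t})|\le e^{-\kappa}$ for every admissible $-t$ with $1\le t\le2A\kappa$.*

*Proof.* Put $k_i=\lfloor2^{i-1}/A\rfloor$ and $n_i=\lceil d2^{i/d}\rceil$. The points $x_{-t}^{(k_i)}$ with $2^i\le t<2^{i+1}$ are $\mathcal A_{-Ak_i}$-measurable. As a function of these points, choose $q_i\in\Pi_{n_i}$ that vanishes on them and has $\sup_B|q_i|=1$.

Let $v=n_i^{-1}\log|q_i|$. By Lemma 2, the sum $\sum_{k<k_i}\mathbf 1_{G_k}\ell_k(v,x^{(k)})$ has bounded expectation. By Borel–Cantelli it is at most $i^2$ for large $i$. Part 1 of Lemma 2 and (1) then give $v_{e^{-k_i}}(x_0)\ge-2i^2$ for large $i$. So $|q_i|\ge e^{-2i^2n_i}$ somewhere within $e^{-k_i}$ of $x_0$. Cauchy's estimate bounds $\nabla q_i$ near $\mathbb X$, and $i^2n_i=o(k_i)$. Thus, for large $i$,
$$|q_i(x_0)|\ge e^{-3i^2n_i}.$$
The same gradient bound gives $|q_i(x_{-t})|\le e^{-k_i}$ for admissible $-t$ in the $i$th block, provided $i$ is large and $k_0\le k_i\le\kappa$.

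Choose a large random $i_0$. For $1\le t<2^{i_0}$, take an affine function $l_t$ that is bounded by one on $B$ and vanishes at $x_{-t}$ but not at $x_0$. Set
$$q=\prod_{t<2^{i_0}}l_t\ \prod_{i\ge i_0,\ 2^i\le2A\kappa}q_i^{\lceil\kappa/k_i\rceil}.$$
This polynomial is small at the required points. Both $\deg q$ and $-\log|q(x_0)|$ are at most $6\kappa\sum_{i\ge i_0}i^2n_i/k_i+O(1)$. The series converges, so a large $i_0$ suffices. $\square$

## 3 Convergence with minimal oversampling

In this section, we show that trajectory points can take the place of Fekete points, and we deduce an error bound for EDMD. Throughout, $m=\dim\Pi_D\sim D^d/d!$. For a potential $u$, write
$$[p](z)=|p(z)|e^{-Du(z)},\qquad\|p\|_u=\sup_{\mathbb C^d}\,[p].$$
For $p\in\Pi_D$ and continuous $u$, the supremum is attained on $\operatorname{supp}\mathrm{MA}(u)$, by (P1).

**Proposition 1 (Exchange of Fekete points).** *Suppose Assumption 1 holds. Let $u$ be a continuous potential and $s>0$. Let $F_D'\subset F_D$ be deterministic subsets of its Fekete sets such that $m^{-1}\sum_{a\in F'_D}\delta_a\to\nu'\le s\rho$. Put $N=\lceil sm\rceil$ and fix $\eta>0$.*

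*Almost surely, for all large $D$, every subspace $W\subset\Pi_D$ with $\dim W\ge\eta m$ contains a polynomial $p$ with $\|p\|_u=1$ and*
$$\max\big\{[p](z):z\in\{x_0,\dots,x_{N-1}\}\cup(F_D\setminus F'_D)\big\}\ge e^{-\eta D}.$$

*Proof.* **Step 1: A regularized determinant.** Let $B$ be a ball containing the $2$-neighbourhood of $\mathbb X\cup\operatorname{supp}\mathrm{MA}(u)$. After adding a constant, assume $0\le u\le u^*$ on $B$. Let $\|p\|^2$ be the average of $[p]^2$ over $B$. On the $1$-neighbourhood of the same set, the mean value inequality and continuity of $u$ give
$$[p]\le e^{o(D)}\|p\|,\qquad|\nabla p|\le Ce^{u^*D}\|p\|\tag{4}$$
for polynomials of any degree.

For a finite list $X$ of points and a degree $L$, define
$$Q_X(p)=\|p\|^2+e^{2D}\sum_{x\in X}[p](x)^2,\qquad R_{L,X}(z)=\max\{|p(z)|:p\in\Pi_L,\ Q_X(p)\le1\}.$$
The function $R_{L,X}^2$ is a finite sum of squared moduli of polynomials, so $(2D)^{-1}\log R_{L,X}\in\mathcal L$ for $L\le2D$.

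Let $J_L(X)$ be the log-determinant of $Q_X$ on $\Pi_L$, relative to $\|\cdot\|^2$. Adding a point $z\in\mathbb X\cup\operatorname{supp}\mathrm{MA}(u)$ to $X$ increases it by
$$\Delta_L(X,z)=\log\big(1+e^{2D-2Du(z)}R_{L,X}(z)^2\big)\in[0,3D].$$

In an orthonormal basis of $\Pi_D$, the squared weighted determinant in (P3) has average $m!$ over $B^m$. By (P1), applied in each variable, its maximum is attained at $F_D$. Since $J_L$ increases with $L$,
$$J_L(F_D)\ge2Dm\qquad(L\ge D).\tag{5}$$

**Step 2: The exchange process.** Fix a small $\varepsilon>0$. Constants $C$ below do not depend on it. Set
$$I=\lceil1/\varepsilon\rceil,\quad E=\lfloor\varepsilon D/(2I)\rfloor,\quad L_i=D+2iE\ \ (0\le i\le I),\quad\kappa=\lceil u^*+3\rceil D.$$
Choose $k_0$ so large that $e^{-\gamma k_0}\le\varepsilon^2/I$ and $\mathbb P(\bigcap_{k\ge k_0}G_k)>1-\varepsilon$, and put $r=e^{-k_0}$. Partition $B$ into finitely many cells with $\rho$-null boundaries and diameter at most $\varepsilon r$, on each of which $u$ varies by at most $\varepsilon$.

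Start from the list $F_D$ and run through $j=0,\dots,N-1$. Put $z_j=x_j^{(\kappa)}$. If $j$ is admissible and the cell of $z_j$ still contains a point of $F'_D$, replace the first such point $a_j$ by $z_j$. Let $X_j$ be the other $m-1$ entries during this exchange. By the ergodic theorem and $\nu'\le s\rho$, at most $C\varepsilon m$ points of $F'_D$ survive in the final list $X^*$.

Let $Y_j$ be the list after step $j-2A\kappa$, with $Y_j=F_D$ if this index is negative. It is finitely valued and $\mathcal A_{j-A\kappa}$-measurable.

**Step 3: Most new points are generic.** Fix $L=L_i$ with $i<I$, and put $v^j=(2D)^{-1}\log R_{L+E,Y_j}$. For $k_0\le k<\kappa$, the variable
$$Z_{j,k}=\mathbf 1_{G_{j,k}}\ell_k(v^j,x_j^{(k)})\in[0,1]$$
is $\mathcal A_{j+Ak}$-measurable. By Lemma 2, its conditional mean given $\mathcal A_{j-Ak}$ is at most $Ce^{-\gamma k}$.

After subtracting these conditional means, terms whose indices $j$ differ by at least $2Ak$ are orthogonal. The centred sum over $j$ and $k$ therefore has $L^2$ norm at most
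$$\sum_k(CkNe^{-\gamma k})^{1/2}=O(\sqrt N).$$
Since $\sum_D1/N<\infty$, this sum is almost surely $o(N)$.

For admissible $j$ we have $\ell_k(v^j,x_j)\le Z_{j,k}+Ce^{-k}$. By the choice of $k_0$, all but $C\varepsilon m$ admissible indices therefore satisfy
$$(v^j)_{e^{-\kappa}}(x_j)\ge(v^j)_r(x_j)-\varepsilon\tag{6}$$
for all $I$ choices of $L$.

Apply Lemma 3 with a smaller parameter, together with the ergodic theorem. For all but $C\varepsilon m$ indices $j$, we obtain $q\in\Pi_E$ with
$$\sup_B|q|\le1,\qquad|q(x_j)|\ge e^{-E},\qquad|q(x_{j-t})|\le e^{-\kappa}\tag{7}$$
for all admissible $j-t$ with $1\le t\le2A\kappa$. Call an exchange *good* if (6) and (7) hold.

**Step 4: A good exchange loses little.** We claim that a good exchange satisfies
$$\Delta_{L+2E}(X_j,z_j)\ge\Delta_L(X_j,a_j)-C\varepsilon D.\tag{8}$$
Let $p$ attain $R_{L,X_j}(a_j)$. If $|p(a_j)|<e^{-D}$, then $\Delta_L(X_j,a_j)\le\log2$ and there is nothing to prove.

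Otherwise, note that at most $2A\kappa=O(D)$ entries of $Y_j$ are missing from $X_j$. Choose $q'$ of degree $O(D^{1/d})$ that vanishes on them, with $\sup_B|q'|=1$. Then $Q_{Y_j}(pq')\le1$, so $R_{L+E,Y_j}\ge|pq'|$. Take logarithms and mollify. The sub-mean inequality for $\log|p|$ and (1) for $q'$ give
$$2D\,(v^j)_r(a_j)\ge\log|p(a_j)|-o(D).$$

Since $|a_j-x_j|\le2\varepsilon r$, estimates (1) and (6) imply
$$2D\,(v^j)_{e^{-\kappa}}(x_j)\ge\log|p(a_j)|-C\varepsilon D.$$
Hence there are $p'\in\Pi_{L+E}$ with $Q_{Y_j}(p')\le1$, and a point $z$ within $e^{-\kappa}$ of $x_j$, such that
$$|p'(z)|\ge e^{-C\varepsilon D}|p(a_j)|\ge e^{-2D}.$$
By (4) and the choice of $\kappa$, we have $|p'(z_j)|\ge\frac12|p'(z)|$.

Now multiply by the polynomial $q$ from (7). The entries of $X_j$ that are not in $Y_j$ are points $z_{j-t}$ with $j-t$ admissible and $1\le t\le2A\kappa$. Each is within $e^{-2\kappa}$ of $x_{j-t}$, so $|q|\le2e^{-\kappa}$ there. With (4), this gives $Q_{X_j}(p'q)\le2$. Similarly $|q(z_j)|\ge\frac12e^{-E}$. Therefore
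$$R_{L+2E,X_j}(z_j)\ge e^{-C\varepsilon D}R_{L,X_j}(a_j).$$
Since $|u(z_j)-u(a_j)|\le\varepsilon$, this proves (8).

**Step 5: Recombine.** Sum (8) over $L=L_0,\dots,L_{I-1}$. The shift in degree costs at most $3D$ in total. So the average $I^{-1}\sum_{i=1}^IJ_{L_i}$ drops by at most $C\varepsilon D$ in a good exchange. In any other exchange it drops by at most $3D$. By (5), some $L\in[D,(1+\varepsilon)D]$ satisfies
$$J_L(X^*)\ge2Dm(1-C\varepsilon).$$

Write $J_L(X^*)=\sum_{i=1}^m\log(1+e^{2D}s_i^2)$, where the $s_i\le e^{o(D)}$ are the singular values of weighted evaluation on $X^*$. At most $C\sqrt\varepsilon\,m$ of them can be smaller than $e^{-\sqrt\varepsilon D}$. Also $\dim\Pi_L\le(1+C\varepsilon)m$. By the min–max principle, every subspace of $\Pi_L$ of dimension greater than $C\sqrt\varepsilon\,m$ contains a nonzero $p$ with
$$\max_{X^*}\,[p]\ge m^{-1/2}e^{-\sqrt\varepsilon D}\|p\|.$$

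For small $\varepsilon$, this applies to the polynomials in $W$ that vanish at the surviving points of $F'_D$. By (4) and (P1), we may replace $\|p\|$ by $\|p\|_u$, and each $z_j$ by $x_j$, at a cost of $e^{o(D)}$. Taking $\sqrt\varepsilon<\eta$ completes the proof. $\square$

Proposition 1 concerns large subspaces. A single polynomial generates such a subspace by multiplication, which gives a statement about every polynomial.

**Theorem 1 (Sampling inequality).** *Suppose Assumption 1 holds. Let $u$ be a continuous potential with $\mathrm{MA}(u)=\nu'+\nu''$, where $\nu'$ and $\nu''$ have disjoint supports and $\nu'\le s\rho$. Let $\alpha>s>0$. Almost surely, uniformly over $p\in\Pi_D$,*
$$\|p\|_u\le e^{o(D)}\max\big\{[p](z):z\in\{x_j:0\le j<\alpha m\}\cup\operatorname{supp}\nu''\big\}.$$

*Proof.* Normalize $u$ on $B$ as before, and fix $\delta\in(0,1)$. Suppose that $\|p\|_u=[p](z)=1$ with $z\in\operatorname{supp}\mathrm{MA}(u)$, while $[p]\le e^{-\delta D}$ on the indicated set. Choose $r\le1$ so that $u$ varies by at most $\delta/4$ on balls of radius $r$ in $B$. Put
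$$E=\lfloor\varepsilon D\rfloor,\qquad D'=D+E,\qquad W=p\,\Pi_E.$$

Let $q\in\Pi_E$ with $\sup_B|q|=1$. Then $|pq|e^{-D'u}\le e^{-\delta D}$ on the indicated set. On the other hand, (1) gives $(\log|pq|)_r(z)\ge Du(z)-C_rE$. For small $\varepsilon$ it follows that $\sup|pq|e^{-D'u}\ge e^{-\delta D/2}$.

For small $\varepsilon$ and large $D$, we also have $\lceil s\dim\Pi_{D'}\rceil\le\alpha m$ and $\dim W\ge(\varepsilon/3)^d\dim\Pi_{D'}$. This contradicts Proposition 1 in degree $D'$, applied with $F'_{D'}=F_{D'}\cap\operatorname{supp}\nu'$ and $\eta<\min\{\delta/4,(\varepsilon/3)^d\}$. $\square$

Let the expansion dictionary $\vec\psi$ be a basis of $\Pi_D$, and let $\vec\phi=(\phi_1,\dots,\phi_l)$ be a fixed feature dictionary. Put $\Psi_n=(\psi_i(x_j))$ and $\Phi_n=(\phi_i(Tx_j))$. EDMD minimizes $\|\Phi_n-K\Psi_n\|_F$ over $K\in\mathbb C^{l\times m}$ and returns $\mathcal K_{mn}[\phi_i]=(K\vec\psi)_i$.

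**Theorem 2 (EDMD at any oversampling ratio above one).** *Suppose Assumption 1 holds and each $\mathcal K[\phi_i]$ is continuous on $\mathbb X$. Let $\alpha>1$ and $n=\lceil\alpha m\rceil$. There is a continuous potential $u$ with $\min_{\mathbb X}u=0$ and $\mathrm{MA}(u)\le s\rho$ for some $s<\alpha$. For any such $u$, almost surely the EDMD solution is unique for large $D$, and uniformly on $\mathbb X$,*
$$\big|\mathcal K_{mn}[\phi_i](x)-\mathcal K[\phi_i](x)\big|\le e^{D(u(x)+o(1))}\min_{p\in\Pi_D}\|\mathcal K[\phi_i]-p\|_{L^\infty(\mathbb X)}.$$
*If $\mathcal K[\phi_i]$ is entire, the uniform error is $O(\exp(-Rn^{1/d}))$ for every $R>0$.*

*Proof.* For the existence of $u$, apply (P2) to $\rho|_P/\rho(P)$, with $P$ from Lemma 1 and $\rho(P)>1/\alpha$. Theorem 1 with $\nu''=0$ gives
$$|p(x)|\le e^{D(u(x)+o(1))}\max_{j<n}|p(x_j)|\qquad(p\in\Pi_D),$$
and hence uniqueness.

Let $p^*$ be a best approximation to $\mathcal K[\phi_i]$, with error $e_D$. Least squares is an orthogonal projection on the data, so $|\mathcal K_{mn}[\phi_i]-p^*|\le\sqrt n\,e_D$ at every $x_j$. Applying the last display to this difference proves the bound. For entire functions, $e_D^{1/D}\to0$. $\square$

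The threshold one cannot be lowered, since EDMD is never unique for $n<m$. As an example, consider a real quadratic Hénon horseshoe with its measure of maximal entropy. Then $u$ can be taken to be the dynamical Green function, which vanishes on the horseshoe [4]. There, $(1+\varepsilon)m$ points of almost every orbit give the best-approximation error up to a factor $e^{o(D)}$.

## 4 The exact rate in the undersampled regime

In this section, we determine how much information $n$ snapshots contain. Let $\Omega$ be the open Bernstein polyellipse with parameters $b_1,\dots,b_d>1$, and put $b=\min_ib_i$. If $G(z)=\log|z+\sqrt{z^2-1}|\ge0$ is the Green function of $[-1,1]$, then
$$\Omega=\{V<0\},\qquad V(z)=\max_i\big(G(z_i)-\log b_i\big).$$

Let $\mathcal H$ be the set of holomorphic functions on $\Omega$ bounded by one. Fix a closed box $\mathbb Y\subseteq\mathbb X$ with nonempty interior; it need not meet the trajectory. Define
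$$r_n(\sigma)=\sup\big\{\|f\|_{L^\infty(\mathbb Y)}:f\in\mathcal H,\ |f(x_j)|\le\sigma\text{ for }j<n\big\}.$$

We use a weighted $\ell_1$ form of the Quadratically Constrained Basis Pursuit (QCBP) variant of EDMD considered in [12]. The dictionary consists of the tensor Chebyshev polynomials $\psi_{\mathbf k}$ of total degree at most $M$, normalized by $\|\psi_{\mathbf k}\|_{L^\infty(\mathbb X)}=1$. We take $M\le n$ with $M/n^{1/d}\to\infty$, so that the dictionary is much larger than the sample. With $\Lambda=\operatorname{diag}(\prod_ib_i^{k_i})$, solve
$$\min_K\|K\Lambda\|_{F,1}\quad\text{subject to}\quad\|\Phi_n-K\Psi_n\|_F\le b^{-M/2},\tag{9}$$
where $\|\cdot\|_{F,1}$ is the entrywise $\ell_1$ norm. Put $\mathcal K_n^\#[\phi_i]=(K\vec\psi)_i$.

**Theorem 3 (The exact error exponent).** *Suppose Assumption 1 holds. Let $g_\rho$ solve $(dd^cg_\rho)^d=\rho$ in $\Omega$ with zero boundary values, as in (P4), and set*
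$$c=-(d!)^{1/d}\max_{\mathbb Y}g_\rho.$$
*Then $0<c<\infty$, and the following hold almost surely.*

1. *If $\sigma_n\ge0$ and $n^{-1/d}\log\sigma_n\to-\infty$, with $\sigma_n=0$ allowed, then*
$$r_n(\sigma_n)=\exp\big(-(c+o(1))n^{1/d}\big).$$
2. *If every $\mathcal K[\phi_i]$ has a bounded holomorphic extension to $\Omega$, then every solution of (9) satisfies*
$$\|\mathcal K^\#_n[\phi_i]-\mathcal K[\phi_i]\|_{L^\infty(\mathbb Y)}\le\exp\big(-(c+o(1))n^{1/d}\big).$$
3. *Every method that reconstructs functions in $\mathcal H$ from their values at $x_0,\dots,x_{n-1}$ has worst-case error at least $\exp(-(c+o(1))n^{1/d})$ on $\mathbb Y$.*

*In particular, a trajectory satisfying (H), (F) or (C) has the same exponent as independent samples from $\rho$.*

*Proof.* The maximum principle gives $g_\rho<0$, and $\mathbb Y$ is not pluripolar. Hence $0<c<\infty$. Write $c_0=-\max_{\mathbb Y}g_\rho$, and choose regular measures $\rho_i\uparrow\rho$ by Lemma 1.

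**Step 1: From the Dirichlet problem to a potential.** Let $\mu\neq0$ be regular with compact support in $\Omega$. By (P2) and scaling, there is a continuous psh function $w$ with $\mathrm{MA}(w)=\mu$ and $w<0$ on $\bar\Omega$. For large $t$, the function $\max(w,tV)$ equals $w$ near $\operatorname{supp}\mu$. Then (P4) gives $g_\mu\ge\max(w,tV)\ge tV$. By the gluing lemma,
$$u=\begin{cases}g_\mu/t&\text{on }\Omega,\\ V&\text{outside }\Omega\end{cases}$$
is psh.

We have $u\le V^+=\max(V,0)$, with equality outside $\Omega$. The function $V^+$ is the extremal function of $\bar\Omega$. It is locally Hölder, and $\mathrm{MA}(V^+)$ is supported on $\partial\Omega$. By (P1),
$$\mathrm{MA}(u)=t^{-d}\mu+\nu'',\qquad\nu''\le\mathrm{MA}(V^+).\tag{10}$$
This measure is regular, so $u$ is a continuous potential by (P1) and (P2).

**Step 2: The upper bound.** Take $\mu=\rho_i$ in Step 1, and put $D=\lfloor(1-\varepsilon)t(d!\,n)^{1/d}\rfloor$. Then
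$$n/\dim\Pi_D\to(1-\varepsilon)^{-d}t^{-d}>t^{-d}.$$

The Chebyshev coefficients of any $f\in\mathcal H$ have modulus at most $2^d\prod_ib_i^{-k_i}$, and $|\psi_{\mathbf k}|\le\prod_ib_i^{k_i}$ on $\bar\Omega$. The truncation $f_D\in\Pi_D$ therefore satisfies
$$|f_D|\le e^{o(D)}\ \text{ on }\bar\Omega,\qquad|f-f_D|\le b^{-D}e^{o(D)}\ \text{ on }\mathbb X.\tag{11}$$

On $\mathbb X$ we have $b^{-D}=e^{DV}\le e^{Du}$. If $|f(x_j)|\le\sigma_n$ for $j<n$, it follows that $[f_D]\le e^{o(D)}$ at these points and on $\partial\Omega$. Theorem 1 and (10) give $\|f_D\|_u\le e^{o(D)}$. Hence $|f|\le e^{D(u+o(1))}$ on $\mathbb X$, and
$$\limsup_n\,(d!\,n)^{-1/d}\log r_n(\sigma_n)\le(1-\varepsilon)\max_{\mathbb Y}g_{\rho_i}.$$
The continuous functions $g_{\rho_i}$ decrease to $g_\rho$, so their maxima on $\mathbb Y$ decrease to $-c_0$. Letting $i\to\infty$ and $\varepsilon\to0$ gives the upper bound in part 1.

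**Step 3: The lower bound.** Choose $z_0\in\mathbb Y$ with $g_\rho(z_0)=-c_0$, and fix a small $\varepsilon>0$. The set
$$Z=\{z\in\bar B(z_0,\varepsilon):g_\rho(z)\ge-c_0-\varepsilon\}$$
is compact. It has positive volume by the sub-mean inequality. Its normalized volume measure $\mu_Z$ is regular, so $g_{\mu_Z}$ is bounded by Step 1.

Given $\beta>0$, choose $\rho_i$ of mass at least $1-\beta$, and put $\mu=\rho_i+2\beta\mu_Z$. The operator $\mathrm{MA}$ is superadditive, so (P4) gives
$$g_\mu\ge g_{\rho_i}+(2\beta)^{1/d}g_{\mu_Z}\ge g_\rho+(2\beta)^{1/d}g_{\mu_Z}.$$
Fix $\beta$ so small that $Z$ lies in the open set
$$O=\{z\in B(z_0,2\varepsilon):g_\mu(z)>-c_0-2\varepsilon\}.$$

Apply Step 1 to $\mu$. Put $s=t^{-d}$, $D=\lceil t(d!\,n)^{1/d}\rceil$ and $m=\dim\Pi_D$. Then $N=\lceil sm\rceil\ge n$.

By (P3) and (10), there are subsets $F'_D\subset F_D$ with $m^{-1}\sum_{a\in F'_D}\delta_a\to s\rho_i$. To obtain them, select the right proportion of points in each cell of a slowly refining partition. The normalized counting measures of $F_D\setminus F'_D$ converge to $2s\beta\mu_Z+\nu''$. So at least $(2s\beta-o(1))m$ of these points lie in $O$.

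Let $W$ consist of the polynomials in $\Pi_D$ that vanish at $x_0,\dots,x_{N-1}$ and at the points of $F_D\setminus F'_D$ outside $O$. Counting conditions gives
$$\dim W\ge\big(s(1-\beta)+2s\beta-s-o(1)\big)m=(s\beta-o(1))m.$$

Apply Proposition 1 with $\eta<\min\{s\beta,\varepsilon/t\}$. It yields $p\in W$ with $\|p\|_u=1$ and $[p](z)\ge e^{-\eta D}$ at one of the listed points. By the definition of $W$, this point $z$ lies in $O$. Since $u\le0$ on $\Omega$, we have $p\in\mathcal H$, and
$$\log|p(z)|\ge-(c_0+3\varepsilon)D/t.$$

Let $h$ be the relative extremal function of $\mathbb Y$ in $\Omega$. It is continuous and equals $-1$ on the box $\mathbb Y$. The two-constants inequality reads
$$\log|p(z)|\le-h(z)\log\|p\|_{L^\infty(\mathbb Y)},$$
and $h\to-1$ uniformly on $O$ as $\varepsilon\to0$. Since $p$ vanishes at all the data points, we obtain
$$\liminf_n\,(d!\,n)^{-1/d}\log r_n(0)\ge-c_0.$$
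This proves part 1. Only countably many parameter choices were used, so the exceptional null sets may be combined. Part 3 follows because $p$ and $-p$ produce the same data.

**Step 4: Recovery by QCBP-EDMD.** By (11), the degree-$M$ Chebyshev truncations of the $\mathcal K[\phi_i]$ are feasible in (9) for large $n$. Their objective value is $O(M^d)$. For any minimizer, the error $\mathcal K^\#_n[\phi_i]-\mathcal K[\phi_i]$ is therefore $O(n^d)$ on $\Omega$. It is at most $b^{-M/2}$ at the data points. Its norm on $\mathbb Y$ is thus $O(n^d)\,r_n(b^{-M/2})$, and part 1 gives part 2. $\square$

In cases (H) and (C), the lower bound has a direct dynamical meaning. Adding the real or imaginary part of $p$ to one component of $T$ produces a different system with exactly the same first $n$ snapshot pairs. Since $\mathbb Y$ is any box, the theorem also shows that $g_\rho$ describes how the attainable accuracy varies over the state space, including away from the attractor.

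For an explicit example, take $d$ uncoupled copies of the logistic map $x\mapsto2x^2-1$ with the Chebyshev measure. This system satisfies (C). The product formula of [7] gives
$$g_\rho(z)=\Big(\prod_i\log b_i\Big)^{1/d}\Big(\max_i\frac{G(z_i)}{\log b_i}-1\Big),\qquad c=\Big(d!\prod_i\log b_i\Big)^{1/d}.$$
This is also the decay exponent of the Kolmogorov widths of $\mathcal H$ in $L^\infty(\mathbb X)$ [19]. Almost every orbit therefore matches, in the exponent, the best possible $n$-dimensional dictionary with exactly known coefficients.

## 5 Discussion

Under Assumption 1, the optimal exponent for recovering holomorphic Koopman images from one trajectory depends on the dynamics only through the invariant measure. Slow ergodic averages do not change it, because the proof uses equidistribution only on a fixed finite partition. All finer information comes from entropy, through (3), and from multiplication of polynomials, through Lemma 3.

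The results have three main limitations. First, the $o(1)$ terms depend on the trajectory and are not quantified. Second, the data are noise-free. Third, measures that are not thick and flows sampled at exactly equal time steps are not covered. For the latter, the missing step is Lemma 2 in the flow direction. We also do not know whether Theorem 2 extends to the interpolation case $n=m$ when $\rho$ has a Hölder potential.
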